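# On the Necessity of $p_1^{\rho-1}$: LSH is Optimal among Shallow Data Structures when $p_1$ is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Locality-Sensitive Hash (LSH) family with collision probabilities $p_1>p_2\ge 1/n$ gives a near neighbour data structure with query time $\tilde O(n^\rho p_1^{\rho-1})$, where $\rho=\frac{\log 1/p_1}{\log 1/p_2}$ (Ahle, 2020). The factor $p_1^{\rho-1}$ comes from rounding the number of hash values in a key. It was left open whether adaptive, tree based methods can avoid such a dependence on $p_1$.

We prove an unconditional, tight lower bound for *shallow* data structures. These are cell-probe data structures, with arbitrary preprocessing, in which the queries that read any given cell are recognised by a circuit of small depth. The circuit may depend on the data in any way, and it may use noisy halfspace tests. The class includes MinHash, hash tries of any height, and query algorithms that take few parallel steps.

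Let $p_1\le n^{-\Omega(1)}$. Allow constant depth, space and circuit size $2^{n^{o(1)}}$, and word size and halfspace precision $n^{o(1)}$. Then Jaccard similarity search with thresholds $p_1,p_2$ needs $T^{1-o(1)}$ probes, where
$$T=\min\{p_1^{-(k+1)},\; n(p_2/p_1)^k\},\qquad k=\Big\lfloor\tfrac{\log n}{\log 1/p_2}\Big\rfloor .$$
LSH makes $O(T)$ probes. For every $\rho$ there are thresholds with $T=n^\rho p_1^{\rho-1}$, so in this class *neither the exponent nor the rounding factor can be improved*, even with much more space.

For cosine similarity with a threshold below a suitable $1/\mathrm{polylog}\,n$, the same method gives a bound of $n/\mathrm{polylog}\,n$ probes. This holds for constant depth, quasi-polynomial size, and polylogarithmic word size and precision.

## 1 Introduction

Locality-Sensitive Hashing [15] is the standard way to search for similar points in high dimensions. It solves the $(p_1,p_2)$-near neighbour problem. We preprocess $n$ points, and must then tell a *positive* query, which has similarity at least $p_1$ to some point, from a *negative* query, which has similarity at most $p_2$ to all of them. LSH applies whenever similarity is a collision probability, as Jaccard similarity is for MinHash.

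The method concatenates hash values into keys. The ideal key length is $\kappa=\frac{\log n}{\log 1/p_2}$, which would give query time about $n^\rho$. Since $\kappa$ need not be an integer, the classical algorithm rounds it up and pays up to $n^\rho/p_1$. Ahle [1] mixed tables with the two nearest key lengths and reduced this to $n^\rho p_1^{\rho-1}$. He also observed that on real set data $p_1$ is polynomially small in $n$, so the remaining factor is polynomial too.

That factor looks like an accident of one algorithm. A trie can choose a different key length in every bucket. A data-dependent method can choose its hash functions after seeing the points. A method with plenty of memory can store precomputed answers. It is natural to expect one of these to reach $n^\rho$, or to go below it.

In this paper we show that, for small $p_1$, a large class of such methods cannot improve on the better of rounding up and rounding down. With $k=\lfloor\kappa\rfloor$, that cost is
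$$T=\min\{p_1^{-(k+1)},\; n(p_2/p_1)^k\}.\tag{1}$$
The table compares $T$ with the earlier bounds. The middle row is the running example of [1].

| $p_1$ | $p_2$ | $n^\rho$ | $T$ | $n^\rho p_1^{\rho-1}$ | $n^\rho/p_1$ |
|---|---|---|---|---|---|
| $n^{-1/3}$ | $n^{-2/3}$ | $n^{1/2}$ | $n^{2/3}$ | $n^{2/3}$ | $n^{5/6}$ |
| $n^{-1/4}$ | $n^{-3/10}$ | $n^{5/6}$ | $n^{17/20}$ | $n^{7/8}$ | $n^{13/12}$ |
| $n^{-1/4}$ | $n^{-1/3}$ | $n^{3/4}$ | $n^{3/4}$ | $n^{13/16}$ | $n$ |

We work in the cell-probe model. Memory cells may hold any function of the data, computation is free, and a whole data point can be fetched with one probe. We make one structural assumption, called *shallowness*: once the data is fixed, the negative queries that read a given cell are recognised by a circuit of small depth. The rule that turns the cells read into an answer is unrestricted.

Our main result, Theorem 1, is that shallow data structures need $T^{1-o(1)}$ probes when $p_1$ is polynomially small and cells have $n^{o(1)}$ bits. This holds for constant depth with space and circuit size up to $2^{n^{o(1)}}$. It also holds for depth $o(\log n/\log\log n)$ with quasi-polynomial space and circuit size. Hash tries of any height have constant depth in this sense. So the answer to the question in [1] about tree based methods is that *tries cannot remove the factor $p_1^{\rho-1}$*.

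The other similarity considered in [1] is cosine similarity. There, Theorem 2 shows that at small thresholds shallow data structures are essentially no better than a linear scan, even with a polynomial gap between near and far. This includes the curse of dimensionality, for shallow data structures, in Hamming space of polylogarithmic dimension.

The proof fixes all but a random $p_1$ fraction of the query. If the algorithm makes $t\ll p_1^{-(k+1)}$ probes, then each probe is explained by at most $k$ of the free symbols. It follows that about $t(p_1/p_2)^k$ cells serve almost every way of filling in the free symbols. If these cells hold far fewer than $n$ bits, they cannot tell whether the free symbols were random or copied from a data point. The two conditions give the two terms of (1).

The results have three limits. They do not apply to unrestricted cell-probe algorithms, which may for instance use an exact checksum of the whole query as an address. They bound query time, and not the space needed to attain it. Finally, they say nothing for constant $p_1$ and $p_2$, where polynomial space does buy very fast queries [4].

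### 1.1 Related Work

One line of work bounds the quality of hash functions and filters that are chosen independently of the data [18,20], including for set similarity [2,11]. O'Donnell, Wu and Zhou [20] already discuss the rounding of the key length. Andoni et al. [4] prove tight time-space trade-offs for "list-of-points" structures, where data-independent rules assign points and queries to lists. McCauley [17] showed that storing the lists implicitly can beat those trade-offs. Andoni and Razenshteyn [5] treat data-dependent hash functions with short descriptions, and Pestov [23] treats metric trees for exact search. Our model allows both data-dependent rules and arbitrary cell contents. It is formally incomparable with list-of-points, whose rules need not be shallow.

A second line studies unrestricted cell-probe algorithms [22]. For static near neighbour search, the bounds we know of do not exceed the length of the query. Beame and Vee [8] go slightly beyond this in a branching program model. The quantity $T$ can be an arbitrarily large power of the query length.

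A third line gives conditional bounds from versions of the Strong Exponential Time Hypothesis. Examples are Jaccard closest pair with $\rho$ close to 1 [21] and online orthogonal vectors [13]. There are also recent unconditional bounds on the size of constant-depth circuits for orthogonal vectors [10,12]. These concern an exact problem without preprocessing, and they count gates. We count only probes, and the circuits may be far larger than the data set.

Our proof uses several known ideas. Finding a few cells that serve many queries is *cell sampling* [22], although we choose the cells by restricting the query rather than at random. A union bound over short descriptions is used against data-dependent hashing in [5]. Rossman's clique lower bound [24] rests on the fact that a shallow circuit rarely depends on many planted coordinates at once. Andersson et al. [3] used the low sensitivity of such circuits for dictionary lower bounds. The tendency of random restrictions to freeze halfspaces is used in [9]. The new step is Lemma 1, which gives a cell sample of the right size for every $k$.

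## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. A *$p$-random subset* contains each element independently with probability $p$. For strings $y,z$ and a set $J$ of positions, $y[J\leftarrow z]$ is $y$ with the symbols in $J$ replaced by those of $z$. Circuits have NOT gates and unbounded fan-in AND and OR gates. We assume that $n$ exceeds a large absolute constant.

**The cost of LSH.** Take $\lceil 2p_1^{-h}\rceil$ tables with keys of $h$ hash values. Scan the query's buckets until a point of similarity above $p_2$ appears. A positive query succeeds with probability at least $1-e^{-2}$. The expected number of lookups and similarity computations is $O(p_1^{-h}(1+np_2^h))$. The better of $h=k$ and $h=k+1$ gives $O(T)$.

Let $\theta=\kappa-k$. From $p_2^{-\kappa}=n$ and $p_1=p_2^\rho$ we get
$$T=n^\rho\, p_1^{-\min\{1-\theta,\ \theta(1-\rho)/\rho\}}.\tag{2}$$
Hence $n^\rho\le T\le n^\rho p_1^{\rho-1}$, with equality on the left at $\theta=0$ and on the right at $\theta=\rho$.

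**Strings and sets.** Our points are strings in $[q]^m$, and $\mathrm{sim}(x,y)$ is the fraction of positions where $x$ and $y$ agree. This is the collision probability of the family $x\mapsto x_i$, so any general way of using LSH must solve this case. We also view $x$ as the set $\{(i,x_i):i\in[m]\}$. The Jaccard similarity of two such sets is $\mathrm{sim}/(2-\mathrm{sim})$, which lies between $\mathrm{sim}/2$ and $\mathrm{sim}$.

**The model.** A data structure for $X=(x_1,\dots,x_n)$ has at most $s$ cells. Of these, $n$ are *point cells*, and the $j$-th holds all of $x_j$. Every other cell holds $w$ bits, which may be any function of $X$ and a random string $r$.

The query algorithm knows the query $y$ and the string $r$. It probes cells adaptively and answers yes or no. It also has private, independent noise variables $\xi_1,\dots,\xi_s$ with the logistic distribution function $\sigma(x)=1/(1+e^{-x})$.

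A function $\phi:[q]^m\to\mathbb R$ has *precision* $B$ if there are numbers $c_i$ with $\sum_i c_i^2\le B^2$ such that changing the $i$-th symbol changes $\phi$ by at most $c_i$.

**Definition 1.** An *$(s,d,B)$-family* consists of functions $\phi_1,\dots,\phi_s$ of precision $B$ and, for each cell $a$, a circuit $F_a$ of size at most $s$ and depth at most $d$. The circuits have three kinds of input:

- symbol tests $[y_i=v]$;
- soft tests $[\phi_l(y)+\xi_l\ge0]$;
- similarity tests $[\mathrm{sim}(x_j,y)\ge\vartheta]$, for any $j$ and $\vartheta$.

Its *active set* is $A(y,\xi)=\{a:F_a=1\}$. A data structure is *$(s,d,B)$-shallow* if for every $X$ and $r$ there is an $(s,d,B)$-family such that, for every negative query $y$ and every $\xi$, the set of cells probed is $A(y,\xi)$.

The family only describes the algorithm and is not given to it. The algorithm learns about $X$ through probes alone. We always assume $s\ge\max\{n,m,q\}$ and $d,B,w\ge1$.

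**Examples.**

- *Hash tables.* Give each triple of table, key and position in the bucket its own cell. A negative query reads that cell exactly when its key matches and the bucket is long enough. This is an AND of symbol tests, and the condition for a point cell is an OR of these. So for $p_2\le1/2$ and the strings of Theorem 1, the $O(T)$ algorithm above is shallow with $d=2$, $s=\mathrm{poly}(n)$ and $w=O(\log n)$. MinHash has constant depth and at most quasi-polynomial $s$, since "the first element of $y$ is $e$" is an AND of symbol tests and their negations.
- *Trees and forests.* Suppose the query follows every edge whose test it passes, and that the edge tests and the cells read at each node are given by circuits of depth $d$. Reaching a node is an AND along its root path. The depth is therefore $d+O(1)$ *whatever the height of the tree*. This covers hash tries [6,7] and Chosen Path [11], with any data-dependent choice of splits, pivots and leaves. Remark 1 handles a scanning level chosen at query time.
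- *Independent threads.* Suppose each of at most $s$ threads inspects the query at most $h$ times, by reading a symbol or making a test. A thread may make any number of probes. An OR over threads and computation paths has constant depth and size $s^{O(h)}$. In particular, a table keyed by a few symbols may be encoded in any way, including by function inversion [17].
- *Parallel queries.* Consider a concurrent-read, concurrent-write PRAM with polynomially many processors and $O(\log n)$-bit words that runs for $d$ steps. With the memory hard-wired, it is simulated by circuits of polynomial size and depth $O(d)$ [26].

Soft tests allow dense projections in all of these. Let $\psi(y)=m^{-1/2}\sum_i g_{i,y_i}$ with $|g_{i,v}|=O(\sqrt{\log s})$, as for a typical Gaussian vector. Comparing $\psi(y)+\nu\xi_l$ with a threshold is a soft test of precision $O(\sqrt{\log s}/\nu)$. So hyperplanes and spherical caps are allowed with $B=n^{o(1)}$ when each comparison carries noise of size $\nu=n^{-o(1)}$ and $\log s=n^{o(1)}$. Noiseless dense projections are not covered.

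## 3 Lower Bounds for Shallow Data Structures

Throughout, $c$ is a sufficiently large absolute constant, and
$$\Lambda=B^2(\log s)^{cd}.$$

**Theorem 1.** *Let $1/n\le p_2<p_1<1$, $q=\lceil 2/p_2\rceil$ and $m=\lceil 12\ln(n)/p_2\rceil$. Consider a data structure for the $(p_1,p_2)$-near neighbour problem on $[q]^m$, under either $\mathrm{sim}$ or Jaccard similarity. Suppose that:*

- *it is $(s,d,B)$-shallow, with word size $w$;*
- *every query makes at most $t$ probes in expectation, where $t\ge1$;*
- *every positive or negative query is answered correctly with probability at least $2/3$.*

*Then, with $k$ and $T$ as in (1),*
$$t\ \ge\ \frac{T}{w\,\Lambda^{k+1}}.$$

**Corollary 1.** *In Theorem 1, if $w\Lambda\le p_1^{-o(1)}$ then $t\ge T^{1-o(1)}\ge n^{\rho-o(1)}$. The condition holds if $p_1\le n^{-\Omega(1)}$ and $w,B\le n^{o(1)}$, and either*

- *$d=O(1)$ and $s\le 2^{n^{o(1)}}$, or*
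- *$d=o(\log n/\log\log n)$ and $s\le2^{\mathrm{polylog}\,n}$.*

*In particular, fix $\rho\in(0,1)$ and an integer $k\ge1$, and let $p_2=n^{-1/(k+\rho)}$ and $p_1=p_2^\rho$. Then such data structures need $n^{\rho-o(1)}p_1^{\rho-1}$ probes.*

*Proof.* We have $k\ge1$ and $T\ge p_1^{-k}$, so $w\Lambda^{k+1}\le(w\Lambda)^{2k}\le T^{o(1)}$. The last claim is (2) with $\theta=\rho$. ∎

For cosine similarity we take $q=2$, write the points as vectors in $\{-1,1\}^m$, and use the similarity $\langle x,y\rangle/m$.

**Theorem 2.** *Let $0<\beta<\alpha\le1/\Lambda$ and $4\beta^{-2}\ln s\le m\le s$. Consider a data structure for the $(\alpha,\beta)$-near neighbour problem under cosine similarity on $\{-1,1\}^m$. Suppose it has the three properties in Theorem 1, and that its circuits use only symbol tests and soft tests. Then*
$$t=\Omega\Big(\frac{n}{w+\log s}\Big).$$

Take $\alpha=2\varepsilon$ and $\beta=\varepsilon$. The far and near Hamming distances then have ratio $\frac{1-\varepsilon}{1-2\varepsilon}>1+\varepsilon$. Let $d$ be constant, $s$ quasi-polynomial, and $w,B$ polylogarithmic. For such data structures, the $(1+\varepsilon)$-approximate near neighbour problem needs $n/\mathrm{polylog}\,n$ probes already when $1/\varepsilon$ and the dimension are polylogarithmic. In contrast, matrix multiplication finds such a weakly correlated pair among $n$ random vectors of large enough dimension in subquadratic time [27].

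Both theorems rest on the following lemma, which is proven in the Appendix. Put $\lambda=B^2(\log s)^{c_1d}$ for a sufficiently large absolute constant $c_1$.

**Lemma 1.** *Let $0<p\le1/\lambda$, and let $0\le k\le\log s$ be an integer. There is a random pair of sets $I\subseteq G\subseteq[m]$, whose law depends only on $m,s,d,B,p$, such that $I$ is $p$-random and the following holds.*

*Let $u,z\in[q]^m$ be uniform, with $(G,I),u,z,\xi$ independent. Take any $(s,d,B)$-family without similarity tests, and let $t$ be the expected size of its active set on a uniform query. Then there is a set of cells $C$, determined by the family and $(G,I,u,\xi)$, with*
$$\mathbb E|C|\le(2t+2)\sum_{h=0}^k(pq\lambda)^h$$
*and*
$$\Pr\big[A(u[I\leftarrow z],\xi)\not\subseteq C\big]\le(2t+2)(p\lambda)^{k+1}+\frac1s .$$

The point of the lemma is that $C$ does not depend on $z$.

Now let $x_1,\dots,x_n$ be independent and uniform in $[q]^m$. The *null query* is $u[I\leftarrow z]$, which is uniform and independent of $X$. The *planted query* is $u[I\leftarrow x_j]$ for a uniform $j\in[n]$.

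**Lemma 2.** *Let $p$ and $k$ be as in Lemma 1, and let $t\ge1$. Suppose a data structure with at most $s$ cells answers no with probability at least $0.66$ on the null query, and at most $0.34$ on the planted query. Suppose also that to each $(X,r)$ we can assign an $(s,d,B)$-family without similarity tests such that, on the null query,*

- *the active set has expected size at most $t$, and*
- *it contains every probed cell with probability at least $0.98$.*

*Here all probabilities include the choice of $X$ and $r$. Then, with $M=n/(10^4(w+\log s+1))$,*
$$t\ \ge\ \frac1{32}\min\Big\{(p\lambda)^{-(k+1)},\ \frac{M}{\sum_{h=0}^k(pq\lambda)^h}\Big\}.$$

*Proof.* Let $\omega=(r,\xi,G,I,u)$, which is independent of $X$. For each $(X,r)$, Lemma 1 gives a set $C=C(X,\omega)$. Its two bounds are affine in the expected size of the active set, so they survive averaging over $X$ and $r$.

Let $\mathcal E$ be the event that $|C|\le M$, the null query probes only cells of $C$, and the answer is no. By Markov's inequality and $2t+2\le4t$,
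$$\Pr[\mathcal E]\ \ge\ 0.66-0.02-\frac1s-4t(p\lambda)^{k+1}-\frac{4t}M\sum_{h=0}^k(pq\lambda)^h.\tag{3}$$
We will show that $\Pr[\mathcal E]\le0.37$. The last two terms of (3) then have total size at least $1/4$. One of them is at least $1/8$, and the lemma follows.

Fix $\omega$. A *fragment* is a set of at most $M$ cells, together with a $w$-bit value for each of them that is not a point cell. There are at most $(s2^w+1)^M\le2^{n/10^4}$ fragments.

For a fragment $\Phi$, let $N_\Phi\subseteq[n]$ index its point cells. Run the query algorithm on $u[I\leftarrow z]$. Answer probes to these point cells with the true points, and probes to the other cells of $\Phi$ with the listed values. Let $R_\Phi$ be the set of $z\in[q]^m$ for which the run stays inside $\Phi$ and answers no.

The set $R_\Phi$ depends on $X$ only through the points indexed by $N_\Phi$. Given those points, the others are still independent and uniform. By Hoeffding's inequality, except with probability $e^{-2n/10^4}$,
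$$|\{j:x_j\in R_\Phi\}|\ \ge\ (n-|N_\Phi|)\Pr_z[z\in R_\Phi]-\frac n{100}\ \ge\ n\Big(\Pr_z[z\in R_\Phi]-0.02\Big).$$
By a union bound, this holds for all fragments at once with probability at least $0.99$ over $X$.

Take such an $X$. If $|C|\le M$, let $\Phi$ be $C$ with its true contents. Then $z\in R_\Phi$ is exactly the event $\mathcal E$. Also, $x_j\in R_\Phi$ implies that the query $u[I\leftarrow x_j]$ is answered no. Hence
$$\Pr_z[\mathcal E]\le\Pr_j[\text{the planted query is answered no}]+0.02 .$$
If $|C|>M$ this holds trivially. Averaging over $X$ and $\omega$ gives $\Pr[\mathcal E]\le0.34+0.02+0.01$. ∎

*Proof of Theorem 1.* Call a query *remote* if $\mathrm{sim}(x_j,y)\le p_2$ for all $j$. A remote query is negative under both similarities.

We first remove the similarity tests. We have $p_2m=O(\log n)$. So for $h\le p_2m+1$, the statement "$y$ agrees with $x_j$ in at least $h$ positions" is an OR of $m^{O(\log n)}$ ANDs of symbol tests. In each $F_a$, replace every similarity test with $\vartheta\le p_2$ by such a formula, and every other similarity test by 0. Then take the AND with the statement that $y$ is remote, written with the same formulas.

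The new circuits equal the old ones on remote queries and vanish elsewhere. Their active set therefore has expected size at most $t$, and it is the set of probed cells whenever $y$ is remote. They form an $(s',d+O(1),B)$-family with $s'\ge s$ and $\log s'=O(\log^2s)$. Let $\lambda$ and $M$ refer to these new parameters. Then $\lambda=B^2(\log s)^{O(d)}$ and $M=\Omega(n/(w\log^2s))$.

Set $p=4p_1$. If $p>1/\lambda$, then $T\le p_1^{-(k+1)}\le(4\lambda)^{k+1}\le\Lambda^{k+1}$, and there is nothing to prove. So assume $p\le1/\lambda$. Then $p_2<1/2$, and hence $k\le\log n\le\log s'$.

The number of agreements between the null query and a data point is binomial with mean at most $p_2m/2$. By a Chernoff bound it exceeds $p_2m$ with probability at most $e^{-p_2m/6}\le n^{-2}$. So the null query is remote with probability at least $1-1/n$.

The planted query agrees with $x_j$ on all of $I$. We have $|I|\ge2p_1m$ except with probability $e^{-p_1m/2}\le1/n$, and then the query is positive under both similarities.

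The hypotheses of Lemma 2 now hold. Since $2\le pq\le12p_1/p_2$, the sum in that lemma is at most $2(12\lambda p_1/p_2)^k$. Therefore
$$t\ \ge\ \frac1{32}\min\Big\{\frac{p_1^{-(k+1)}}{(4\lambda)^{k+1}},\ \frac{M\,(p_2/p_1)^k}{2(12\lambda)^k}\Big\}\ \ge\ \frac{T}{w\Lambda^{k+1}},$$
provided $c$ is large enough. ∎

*Proof of Theorem 2.* Set $p=2\alpha$ and $k=\lfloor\log n\rfloor$. For $c$ large enough we have $\Lambda\ge8\lambda$, so $pq\lambda\le1/2$.

By Hoeffding's inequality, the null query fails to be negative with probability at most $ne^{-m\beta^2/2}\le1/s$. So the active set contains all probed cells with probability at least $1-1/s$. As there are at most $s$ cells, its expected size is at most $t+1$.

For the planted query, the coordinatewise products with $x_j$ are independent signs of mean $2\alpha$. It is therefore positive except with probability $e^{-m\alpha^2/2}\le1/s$.

Lemma 2 gives $t+1\ge\frac1{32}\min\{n,M/2\}$. ∎

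**Remark 1.** Some forests decide at query time, by counting candidates, at which common level to scan all their tries. More generally, suppose that on each negative query the probed set is the active set of one of $R\le s$ different $(s,d,B)$-families, chosen by an arbitrary rule. Theorem 1 then holds with a further loss of a factor $O(R)$.

To see this, note that circuits of constant depth and polynomial size can tell at most $100t$ ones from more than $200t$ ones [25]. Remove the similarity tests as above, switch off each family whose counter reports a large active set, and take the OR of the families. At most $200Rt$ cells are now active. By Markov's inequality, they include all cells probed by the null query with probability at least $0.99-1/n$. So Lemma 2 applies as before.

## Appendix

We prove Lemma 1 first for circuits with symbol tests only, and then remove the soft tests.

A *$\gamma$-random restriction* of a Boolean function leaves a $\gamma$-random subset of its variables free and gives the others independent uniform values. We use the following standard consequence of Håstad's switching lemma [14,16]; see [19, Section 4.5].

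**Fact 1.** *There is an absolute constant $c_0$ with the following property. Let $D\ge2$ be an integer, let $f$ have a circuit of size at most $2^D$ and depth at most $d$, and let $\gamma\le D^{-c_0d}$. Then, with probability at least $1-2^{-D}$, a $\gamma$-random restriction of $f$ has a decision tree of depth at most $D$.*

There are many more cells than probes. So the bounds below must scale with the probability that a cell is active, up to a negligible additive term.

**Lemma 3.** *Let $D\ge2$ and $k\ge0$ be integers, $\gamma=D^{-c_0d}$ and $p\le\gamma$. Take at most $s$ circuits $F_a$ over symbol tests, of size at most $2^D$ and depth at most $d$, where $sm^k\le2^D$. Let $A(y)=\{a:F_a(y)=1\}$, and let $t=\mathbb E|A(y)|$ for uniform $y$.*

*Let $u,z$ be uniform and $I$ be $p$-random, all independent, and define*
$$C=\bigcup_{J\subseteq I,\ |J|\le k}\ \ \bigcup_{v\in[q]^m}A(u[J\leftarrow v]).$$
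*Then*
$$\Pr[A(u[I\leftarrow z])\not\subseteq C]\le t\Big(\frac{pD}\gamma\Big)^{k+1}+s2^{-D}\qquad\text{and}\qquad\mathbb E|C|\le(t+1)\sum_{h=0}^k\Big(\frac{pqD}\gamma\Big)^h .$$

*Proof.* Let $y,y'$ be uniform strings and $H$ a $\gamma$-random subset of $[m]$, all independent. Call $a$ *good* if there is a set $K_a\subseteq H$ with $|K_a|\le D$ such that
$$F_a(y[J\leftarrow y'])=F_a(y)\qquad\text{for all }J\subseteq H\setminus K_a.\tag{4}$$
For good $a$, fix such a set as a function of $(y,y',H)$.

Each $a$ is good with probability at least $1-2^{-D}$. To see this, draw uniform strings $y^0,y^1$ and uniform bits $e_1,\dots,e_m$, and put $y_i=y_i^{e_i}$ and $y'_i=y_i^{1-e_i}$. Given $y^0$ and $y^1$, each symbol test is a constant, a bit $e_i$, or its negation. So $F_a(y)$ is a Boolean circuit in $e$, and fixing $e$ outside $H$ is a $\gamma$-random restriction. When Fact 1 gives a decision tree, the variables on the path taken by $e$ satisfy (4).

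For the first bound, let $I$ be a $(p/\gamma)$-random subset of $H$. Put $u=y[I\leftarrow y']$ and $z=y'[I\leftarrow y]$. Then $(u,z,I)$ has the law in the statement, and $u[I\leftarrow z]=y$.

Suppose $a\in A(y)$ is good and $J=K_a\cap I$ has at most $k$ elements. Since $u[J\leftarrow z]=y[(I\setminus J)\leftarrow y']$, equation (4) shows that $a\in C$. Given $(y,y',H)$, the probability that $|K_a\cap I|>k$ is at most $(Dp/\gamma)^{k+1}$. Summing over the good $a\in A(y)$, and adding the probability that some $a$ is not good, gives the first bound.

For the second bound, let
$$P_a=\{i:F_a(y[\{i\}\leftarrow y'])\ne F_a(y)\}.$$
If $a$ is good then $P_a\cap H\subseteq K_a$. Since $H$ is independent of $(y,y')$, for $h\le k$ we have
$$\gamma^h\,\mathbb E\Big[F_a(y)\binom{|P_a|}h\Big]=\mathbb E\Big[F_a(y)\binom{|P_a\cap H|}h\Big]\le D^h\,\mathbb E[F_a(y)]+m^h2^{-D}.$$
Summing over $a$ and using $sm^k\le2^D$ gives
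$$\sum_a\mathbb E\Big[F_a(y)\binom{|P_a|}h\Big]\le(t+1)(D/\gamma)^h.\tag{5}$$

If $a\in C$, choose a witness $(J,v)$ with $J$ as small as possible. Then
$$F_a(u[J\leftarrow v])=1\qquad\text{and}\qquad F_a(u[(J\setminus\{i\})\leftarrow v])=0\ \text{ for all }i\in J.\tag{6}$$
A fixed set $J$ lies in $I$ with probability $p^{|J|}$, independently of $u$. There are $q^{|J|}$ choices for the symbols of $v$ in $J$.

For uniform $v$, the pair $(u[J\leftarrow v],\,v[J\leftarrow u])$ is distributed as $(y,y')$. Under this correspondence, (6) says that $F_a(y)=1$ and $J\subseteq P_a$. Hence
$$\Pr[a\in C]\le\sum_{|J|\le k}(pq)^{|J|}\Pr[F_a(y)=1,\ J\subseteq P_a]=\sum_{h=0}^k(pq)^h\,\mathbb E\Big[F_a(y)\binom{|P_a|}h\Big].$$
Now sum over $a$ and apply (5). ∎

The next lemma says that freeing a few inputs does not make a circuit much easier to satisfy.

**Lemma 4.** *Let $f$ and $D$ be as in Fact 1, and let $\gamma=D^{-c_0d}$. The probability that a $\frac\gamma{2D}$-random restriction of $f$ is not identically zero is at most $2\Pr[f=1]+2^{-D}$.*

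*Proof.* First apply a $\gamma$-random restriction, obtaining $g$. Except with probability $2^{-D}$, the function $g$ has a decision tree of depth at most $D$, and we may assume that no path repeats a variable.

Now apply a $\frac1{2D}$-random restriction to $g$. A leaf at depth $h\le D$ stays reachable with probability $2^{-h}(1+\frac1{2D})^h\le2\cdot2^{-h}$. The sum of this over the accepting leaves is at most $2\Pr[g=1]$. Finally, the average of $\Pr[g=1]$ is $\Pr[f=1]$. ∎

We can now replace circuits with soft tests by slightly more generous circuits without them.

**Lemma 5.** *There is a number $p_0\in(0,1)$, depending only on $s,d,B$, with $1/p_0=B^2(\log s)^{O(d)}$ and the following property. Let $G$ be a $p_0$-random subset of $[m]$ and $y$ a uniform string, with $G,y,\xi$ independent. Take an $(s,d,B)$-family without similarity tests whose active set has expected size $t$.*

*Then for each value of $G$, $\xi$ and the symbols of $y$ outside $G$, there are circuits $F_a^+$ over the symbol tests in $G$, of size $2^{O(\log^2s)}$ and depth $d+O(1)$, such that*
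$$\Pr[F_a>F_a^+\text{ for some }a]\le3s^{-3}\qquad\text{and}\qquad\mathbb E\sum_aF_a^+\le2t+1 .$$

*Proof.* Set
$$D=\lceil4\log s\rceil,\qquad\gamma=D^{-c_0d},\qquad\eta=\frac\gamma{8D},\qquad\tau=\frac\eta D,\qquad p_0=\frac{\tau^2}{B^2}.$$
Write $b_l=[\phi_l(y)+\xi_l\ge0]$ for the outcomes of the soft tests, and $F_a(y,b)$ for the circuits.

*Step 1: each $\phi_l$ nearly depends on few symbols of $G$.* Let $c_i$ be the difference bounds of $\phi_l$, and let
$$W=\sum_{i\in G}\min\{1,c_i^2/\tau^2\}.$$
This is a sum of independent variables in $[0,1]$, with mean at most $p_0B^2/\tau^2=1$. Since $D\ge6$, a Chernoff bound gives $\Pr[W>D]\le2^{-D}$. If $W>D$, put $\tilde\phi_l=0$.

Otherwise, at most $D$ positions of $G$ have $c_i>\tau$, and the other positions of $G$ satisfy $\sum c_i^2\le D\tau^2$. Let $\tilde\phi_l(y)$ be the average of $\phi_l$ over the symbols in those other positions. McDiarmid's bounded differences inequality gives
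$$\Pr_y\big[|\phi_l(y)-\tilde\phi_l(y)|>\eta\big]\le2e^{-2\eta^2/(D\tau^2)}=2e^{-2D}\le2^{-D}.$$

In both cases $\tilde\phi_l$ depends on at most $D$ symbols in $G$. Let $\mathcal G$ be the event that $|\phi_l(y)-\tilde\phi_l(y)|\le\eta$ for all $l$. It depends only on $(G,y)$, and it fails with probability at most $2s2^{-D}$.

*Step 2: the circuits.* Call test $l$ *open* if $|\tilde\phi_l(y)+\xi_l|\le\eta$. For $Q\subseteq[s]$, define $b^Q_l=[l\in Q]$ if $l$ is open, and $b_l^Q=[\tilde\phi_l(y)+\xi_l\ge0]$ otherwise. Put
$$F_a^+=\bigvee_{|Q|\le D}F_a(y,b^Q).$$
Fix $G$, $\xi$ and the symbols outside $G$. Then each $b_l^Q$ is a function of at most $D$ symbols, so it is an OR of at most $q^D$ ANDs. Thus $F_a^+$ has size $s^{O(D)}$ and depth $d+O(1)$.

*Step 3: the noise acts as a random restriction.* Fix $(G,y)$ in $\mathcal G$, so that only $\xi$ is random. A test that is not open has $b_l^Q=b_l$ for every $Q$. An open test has $|\phi_l(y)+\xi_l|\le2\eta$.

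Let $\pi_l=\sigma(\phi_l(y))$, $\mu_l=\min\{\pi_l,1-\pi_l\}$ and $U_l=\sigma(-\xi_l)$. The $U_l$ are independent and uniform in $(0,1)$, and $b_l=[U_l\le\pi_l]$. For $0<\delta\le1$ define
$$Z(\delta)=\{l:|U_l-\pi_l|\le\delta\mu_l\}.$$
Both $\ln\sigma$ and $\ln(1-\sigma)$ are 1-Lipschitz. So an open test satisfies $|U_l-\pi_l|\le(e^{2\eta}-1)\mu_l\le4\eta\mu_l$, and it lies in $Z(4\eta)$.

Let $f_a$ be the function obtained from $F_a(y,\cdot)$ by fixing the inputs outside $Z(4\eta)$ to their values in $b$. Every $F_a(y,b^Q)$ is then a value of $f_a$.

Condition on $Z(1)$ and on the bits $b_l$ outside it. For $l\in Z(1)$, the variables $U_l$ are independent and uniform on intervals centred at $\pi_l$. So their bits $b_l$ are uniform, and $Z(4\eta)$ is a $4\eta$-random subset of $Z(1)$, independent of these bits. Since $4\eta=\frac\gamma{2D}$, the function $f_a$ is a $\frac\gamma{2D}$-random restriction of a circuit of size at most $s$ and depth at most $d$.

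*Step 4: the two bounds.* If $F_a^+=1$, then $f_a$ is not identically zero. Lemma 4, averaged over the conditioning, gives
$$\Pr_\xi[F_a^+=1]\le2\Pr_\xi[F_a=1]+2^{-D}.$$
Summing over $a$ and allowing for the failure of $\mathcal G$,
$$\mathbb E\sum_aF_a^+\le2t+s2^{-D}+2s^22^{-D}\le2t+1 .$$

By Fact 1, $f_a$ has a decision tree of depth at most $D$, except with probability $2^{-D}$. Suppose it does, and that $F_a(y,b)=1$. Let $Q$ be the set of tests on the path of $b$ whose value is 1. Then $b^Q$ agrees with $b$ on that path and outside $Z(4\eta)$, so $F_a^+=1$. Hence the probability that $F_a>F_a^+$ for some $a$ is at most $s2^{-D}+2s2^{-D}\le3s^{-3}$. ∎

*Proof of Lemma 1.* Let $p_0$ be as in Lemma 5, and let $d'=d+O(1)$ be the depth bound there. Choose an integer $D=O(\log^2s)$ such that $2^D$ is at least the size bound there and at least $s^{3+\log s}$. Then $sm^k\le2^D$. Put $\gamma=D^{-c_0d'}$. For $c_1$ large enough,
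$$\frac{D}{\gamma p_0}\le\lambda .$$
In particular $p/p_0\le\gamma$.

Let $G$ be a $p_0$-random subset of $[m]$, and let $I$ be a $(p/p_0)$-random subset of $G$. The query $y=u[I\leftarrow z]$ is uniform and independent of $(G,\xi)$, and it agrees with $u$ outside $G$. So the circuits $F_a^+$ of Lemma 5 are determined by $G$, $\xi$ and the symbols of $u$ outside $G$.

Condition on these. Apply Lemma 3 to the circuits $F_a^+$ on $[q]^G$ with rate $p/p_0$, and let $C$ be the resulting set. Both bounds of Lemma 3 are affine in the conditional expectation of $\sum_aF_a^+$, whose average is at most $2t+1$. This gives
$$\mathbb E|C|\le(2t+2)\sum_{h=0}^k(pq\lambda)^h.$$

An active cell can lie outside $C$ only if $F_a>F_a^+$ for some $a$, or if some $a\notin C$ has $F_a^+=1$. These events have total probability at most
$$3s^{-3}+(2t+1)(p\lambda)^{k+1}+s2^{-D}\ \le\ (2t+2)(p\lambda)^{k+1}+\frac1s .\qquad∎$$
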